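# A sharp κ^{2/3} lower bound for endpoint duality in robust fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Chai expressed the dual of a robust linear fractional program with interval uncertainty through the endpoints of the intervals. If the intervals are defined by a non-simplicial proper cone $K\subseteq\mathbb R^n$, this dual is guaranteed to be a lower bound only after the intervals are enlarged. We study the least enlargement factor $\Gamma_K(\kappa)$ for radii that are proportional up to a factor $\kappa$. For every facially exposed $K$, we prove that either $\Gamma_K(\kappa)\ge c_K\kappa^{2/3}$ with $c_K>0$, or $K$ is a direct sum of symmetric cones and smooth strictly convex cones. If $K$ is not facially exposed, the lower bound holds for $K$ or for its dual cone. The exponent $2/3$ is attained by a five-dimensional homogeneous cone. We also determine all facially exposed cones with $\Gamma_K(\kappa)=O(\sqrt\kappa)$.

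**Keywords** Robust duality · Fractional programming · Interval uncertainty · Symmetric cones

**Mathematics Subject Classification** 90C17 · 90C32 · 90C46 · 52A20

## 1 Introduction

Duality for fractional programs with exact data is classical [1]. For uncertain data, robust optimization enforces the constraints for all values in a prescribed set [2]. Beck and Ben-Tal [3] identified the dual of this robust counterpart with the optimistic counterpart of the uncertain dual. Jeyakumar and Li [4] and Sun and Chai [5] carried the principle over to fractional programs; see [6,7] for later developments.

This paper concerns the interval model of [5, Sect. 4.2]. Let $\mathbb R^n$ be ordered by a proper cone $K$, and consider order intervals with centres $c_i\in\mathbb R^n$ and radii $u_i\in K$. For $\rho\ge1$, define

$$\inf_{x}\Big\{\frac{\langle a,x\rangle+\alpha}{\langle b,x\rangle+\beta}:\ \langle v_i,x\rangle\le\beta_i\quad\forall v_i\in[c_i-\rho u_i,\,c_i+\rho u_i],\ i=1,\dots,m\Big\}.\qquad(\mathrm{RP}_\rho)$$

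The robust counterpart is $(\mathrm{RP}_1)$. In [5], where the order is not specified, the optimistic dual is rewritten as

$$\begin{aligned}\sup_{r\ge0,\ \lambda\ge0}\ r\quad\text{s.t.}\quad&a-rb+\sum_i\lambda_i(c_i-u_i)\le0\le a-rb+\sum_i\lambda_i(c_i+u_i),\\&\alpha-r\beta-\sum_i\lambda_i\beta_i\ge0.\end{aligned}\qquad(\mathrm{ED})$$

We call this the *endpoint dual*. It has only scalar variables and two cone constraints, however large $m$ is. The rewriting uses the Riesz decomposition property, which holds exactly for simplicial cones [8]. It is therefore correct for the coordinatewise order, but for other orders even weak duality can fail (Example 2.1).

Sun and Chai ask how far their tractable duals extend to other uncertainty sets. Following Ben-Tal and Nemirovski [9], we measure the error by the enlargement of the uncertainty that repairs it. Call the radii *$\kappa$-comparable* if

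$$\sigma_ie\le u_i\le\kappa\sigma_ie\quad(i=1,\dots,m)\qquad\text{for some }e\in K\text{ and }\sigma_i\ge0.$$

Call the data *admissible* if the numerator is nonnegative and the denominator is positive on the feasible set of $(\mathrm{RP}_1)$. For $\kappa\ge1$, let $\Gamma_K(\kappa)$ be the least $\rho\ge1$ such that $\operatorname{val}(\mathrm{ED})\le\operatorname{val}(\mathrm{RP}_\rho)$ for all $m$ and all admissible data with $\kappa$-comparable radii.

Let $\mathcal S$ be the class of direct sums of symmetric cones and smooth strictly convex cones. We obtain three results.

1. Every facially exposed cone $K\notin\mathcal S$ satisfies $\Gamma_K(\kappa)\ge c_K\kappa^{2/3}$, and two uncertain constraints suffice. If $K$ is not facially exposed, this bound holds for $K$ or $K^*$ (Theorem 3.2).
2. The exponent is optimal: the Vinberg cone is facially exposed, lies outside $\mathcal S$, and has $\Gamma_K(\kappa)=\Theta(\kappa^{2/3})$ (Theorem 4.1).
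3. A facially exposed cone has $\Gamma_K(\kappa)=O(\sqrt\kappa)$ if and only if it is a direct sum of symmetric cones and cones over strongly convex bodies with $C^{1,1}$ boundary (Theorem 4.2).

Thus second-order and semidefinite orders cost $O(\sqrt\kappa)$. The second-order cone can be smoothly deformed without losing this rate. In contrast, among indecomposable facially exposed cones that are not strictly convex, every non-symmetric one costs at least a multiple of $\kappa^{2/3}$.

The closest earlier work on the failure of Riesz decomposition comes from general probabilistic theories. Qualitative results for all non-simplicial cones are in [10,11], and numerical measures for a fixed order unit are in [12,13]. We know of no earlier study of the growth in $\kappa$. Our structural step is related to [14], where face-preserving homeomorphisms to Hermitian matrix cones are constructed from modular face lattices. We need a linear conclusion and prove it directly. Lemma 3.1 is a quantitative form of an argument of Straszewicz and Asplund [15].

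Section 2 reduces the problem to an inequality for order intervals. Section 3 proves the lower bound. Section 4 gives the upper bounds and the characterization, and Sect. 5 states what remains open.

## 2 Mathematical preliminaries

We write $x(v)=\langle x,v\rangle$ and use $|\cdot|$ for the Euclidean norm. A cone is *proper* if it is closed, convex, pointed and has nonempty interior. Its dual cone is $K^*$.

For $q\in K$, let $F_q$ be the smallest face containing $q$, and put $N_q=K^*\cap q^\perp$. For a face $F$, put $N_F=K^*\cap F^\perp$; its elements are the *normals* of $F$. Each face is regarded as a proper cone in its span, and $F\vee G$ is the smallest face containing $F$ and $G$. A *maximal face* is a maximal proper face, and an *extreme vector* is a generator of an extreme ray.

The cone is *facially exposed* if every face has the form $K\cap\ker y$ with $y\in K^*$. It is *strictly convex* if all nonzero proper faces are rays. It is *smooth* if $N_q$ is a ray for every nonzero $q\in\partial K$. It is *symmetric* if it is homogeneous and self-dual for some inner product. We use [16] for convex analysis and [17] for symmetric cones.

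For $u\in K$, set

$$I(u)=[-u,u],\qquad\phi_x(u)=\max_{v\in I(u)}x(v).$$

This function is a seminorm in $x$, and a norm if $u\in\operatorname{int}K$. It is monotone and positively homogeneous in $u$, and jointly continuous on $\mathbb R^n\times\operatorname{int}K$. The identity $2(y(u)-x(v))=(y+x)(u-v)+(y-x)(u+v)$ gives

$$\phi_x(u)\le y(u)\qquad\text{whenever }y\pm x\in K^*.\tag{1}$$

For interior $u$, conic duality provides a $y$ attaining equality.

**Lemma 2.1** *The number $\Gamma_K(\kappa)$ is the least $\rho\ge1$ such that*

$$\phi_x\Big(\sum_iu_i\Big)\le\rho\sum_i\phi_x(u_i)\tag{2}$$

*for all $x$ and all $\kappa$-comparable families. If (2) fails for $m$ such radii, then some strictly feasible admissible program with at most $m$ uncertain constraints and one certain constraint satisfies*

$$\operatorname{val}(\mathrm{ED})>\max\{\operatorname{val}(\mathrm{RP}_\rho),\ \rho\operatorname{val}(\mathrm{RP}_1)\}.$$

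*Proof* Inequality (2) holds with $\rho=\kappa$, so a least $\rho$ exists. Assume (2), and let $(r,\lambda)$ and $x$ be feasible for (ED) and $(\mathrm{RP}_\rho)$. The family $(\lambda_iu_i)$ is $\kappa$-comparable, so

$$-\Big\langle a-rb+\sum_i\lambda_ic_i,x\Big\rangle\le\phi_x\Big(\sum_i\lambda_iu_i\Big)\le\rho\sum_i\lambda_i\phi_x(u_i)\le\sum_i\lambda_i(\beta_i-\langle c_i,x\rangle).$$

Hence $\langle a-rb,x\rangle+\alpha-r\beta\ge0$, and $r$ is at most the objective value at $x$.

Suppose now that (2) fails at $x_0$, and discard zero radii. Put $c_i=0$, $\beta_i=\phi_{x_0}(u_i)>0$ and $h=\phi_{x_0}(\sum u_i)$. Choose $b\in I(\sum u_i)$ with $\langle b,x_0\rangle=h$. Minimize $1/\langle b,x\rangle$, adding the certain constraint $\langle b,x\rangle\ge h/(2\rho)$.

Then $x_0$ is feasible for $(\mathrm{RP}_1)$, $x_0/\rho$ is feasible for $(\mathrm{RP}_\rho)$, and $3x_0/(4\rho)$ is strictly feasible for both. In (ED), take $r=\lambda_i=1/\sum_j\beta_j$ for the uncertain constraints and give the certain one multiplier zero. This point is feasible, and $r>\rho/h$. ∎

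**Example 2.1** Let $K=\{v\in\mathbb R^3:v_1\ge(v_2^2+v_3^2)^{1/2}\}$. Take two constraints with centres $0$, radii $(5,\pm3,0)$ and right-hand sides $4$. Add $x_3\ge1/2$ and minimize $1/x_3$.

Both intervals contain $(0,0,4)$, so $x_3\le1$. The point $(0,0,1)$ is feasible by (1) with $y=(5,\mp3,0)/4$. The robust value is therefore $1$. However, $\lambda_1=\lambda_2=1/8$ and $r=5/4$ are feasible for (ED).

**Lemma 2.2**

(i) *In (2), it suffices to consider $e\in\operatorname{int}K$ and $\sigma_i>0$.*

(ii) *$\Gamma_F\le\Gamma_K$ for every face $F$, and $\Gamma_{K_1\oplus K_2}=\max\{\Gamma_{K_1},\Gamma_{K_2}\}$.*

(iii) *For $p,q\in K$ and $0<s,t\le1$,*

$$\phi_x(p+q)\le\Gamma_K\big((st)^{-1/2}\big)\,\big[\phi_x(p+sq)+\phi_x(tp+q)\big].\tag{3}$$

*Proof* (i) Fix $o\in\operatorname{int}K$, and replace $e,u_i$ by $e+\varepsilon o,\ u_i+\sigma_i\varepsilon o$. By compactness, $\phi_x(u+\varepsilon o)\to\phi_x(u)$ as $\varepsilon\downarrow0$.

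(ii) For $u\in F$, the interval $I(u)$ is the same in $F$ and in $K$. Intervals in a direct sum are products of intervals.

(iii) The radii $p+sq$ and $tp+q$ are $(st)^{-1/2}$-comparable, with $e=\sqrt t\,p+\sqrt s\,q$, $\sigma_1=\sqrt s$ and $\sigma_2=\sqrt t$. Their sum dominates $p+q$. ∎

## 3 Endpoint duality: the lower bound

We first derive the lower bound from a comparison of two dimensions. We then determine the facially exposed cones to which this test never applies.

**Lemma 3.1** *Let $0\ne p\in\partial K$, $k=\dim F_p$ and $e\in\operatorname{int}K$. Arbitrarily near $p$ there is a point $p'\in K$, with a constant $C$, such that for each $t\in(0,1]$*

$$\phi_x(p'+te)\le C\sqrt t\,|x|$$

*on a subspace $S_t$ of dimension $n-k$. If $k=1$, one can take $p'\in\partial K$ and $S_t=(p')^\perp$.*

*Proof* Fix $f\in\operatorname{int}K^*$. Rescaling $p$ and $e$ changes only $C$, so assume $f(p)=f(e)=1$. Since $e\notin\operatorname{span}F_p$, there is a complement $L\subseteq\ker f$ of $\operatorname{span}F_p$ containing $e-p$. The compact convex set $D=K\cap(p+L)$ contains $e$ and has $p$ as an extreme point.

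Let $U$ be a small open neighbourhood of $p$. Since $p\notin\operatorname{co}(D\setminus U)$, some linear $h$ satisfies $h(p)>\max_{D\setminus U}h$. For small $\eta>0$, a maximizer $p'$ of $\Phi=h+\eta|\cdot|^2$ on $D$ therefore lies in $U$.

Put $u=p'+te$ and let $w\in L\cap I(u)$. Both points $(u\pm w)/(1+t)$ belong to $D$. Averaging $\Phi$ over them gives

$$\frac{\eta|w|^2}{(1+t)^2}\le\Phi(p')-\Phi\Big(\frac u{1+t}\Big)=O(t).$$

Thus $|w|\le C_0\sqrt t$, with $C_0$ independent of $t$ and $w$.

Let $\xi_1,\dots,\xi_{n-k}$ be an orthonormal basis of $L$. By the Hahn–Banach theorem, each $\langle\xi_j,\cdot\rangle|_L$ extends to a functional $x_j$ with $\phi_{x_j}(u)\le C_0\sqrt t$. Let $S_t$ be their span. Every $x\in S_t$ equals $\sum_jx(\xi_j)x_j$, which proves the estimate.

If $k=1$, then $L=\ker f$, and $p'$ is an extreme point of the base $D$. Every $v\in I(u)$ has the form $\theta u+w$ with $|\theta|\le1$ and $w\in L\cap2I(u)$. For $x\perp p'$, this gives $|x(v)|\le t|x(e)|+2C_0\sqrt t\,|x|$. ∎

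**Theorem 3.1** (Dimension test) *Suppose that $p,q\in K$, $p+q\in\operatorname{int}K$ and $\dim N_q>\dim F_p$. Then $\Gamma_K(\kappa)\ge c\kappa^{2/3}$ for some $c>0$ and all $\kappa\ge1$.*

*Proof* The hypotheses force $0\ne p\in\partial K$. Apply Lemma 3.1 with $e=p+q$, choosing $p'$ so close to $p$ that $p'+q$ is interior. Then $\phi_x(p'+q)\ge c_0|x|$ for some $c_0>0$. Choose $y$ in the relative interior of $N_q$, scaled so that $y\pm x\in N_q$ for all unit vectors $x\in\operatorname{span}N_q$.

Put $s=\kappa^{-4/3}$ and $t=\kappa^{-2/3}$. By the dimension hypothesis, $S_s\cap\operatorname{span}N_q$ contains a unit vector $x$. Lemma 3.1, the inequality $q\le e$ and (1) give

$$\phi_x(p'+sq)\le C\kappa^{-2/3},\qquad\phi_x(tp'+q)\le y(p')\kappa^{-2/3}.$$

Since $(st)^{-1/2}=\kappa$, inequality (3) yields $c_0\le\Gamma_K(\kappa)(C+y(p'))\kappa^{-2/3}$. ∎

We say that $K$ has *property* (D) if the implication

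$$p,q\in K,\quad p+q\in\operatorname{int}K\quad\Longrightarrow\quad\dim N_q\le\dim F_p\tag{4}$$

holds for $K$ and for each of its faces, taken in its own span. By Theorem 3.1 and Lemma 2.2(ii), every cone without (D) obeys the lower bound.

**Proposition 3.1** *If both $K$ and $K^*$ satisfy (4), then $K$ is facially exposed.*

*Proof* Let $q\in K$, choose $\ell$ in the relative interior of $N_q$, and put

$$G=K\cap\ker\ell=K\cap N_q^\perp,\qquad E=\operatorname{span}G.$$

Then $F_q\subseteq G$. Fix $u\in\operatorname{int}K$ and $z_0\in\operatorname{int}K^*$, and let $p$ minimize $z_0$ over $K\cap(u+E)$. Slater's condition gives $z\in N_p\cap(z_0+E^\perp)$.

Every nonzero $y\in N_q$ has $y(p)=y(u)>0$, so $p+q\in\operatorname{int}K$. Every nonzero $v\in G$ has $z(v)=z_0(v)>0$, so $z+\ell\in\operatorname{int}K^*$. Let $F_z^*\subseteq N_p$ be the face of $K^*$ generated by $z$. Applying (4) first to $K^*$ and then to $K$, we obtain

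$$\dim G\le\dim F_z^*\le\dim N_p\le\dim F_q.$$

Hence $F_q=G$. ∎

**Proposition 3.2** *Let $K$ be facially exposed with property* (D).

(i) *The faces of $K$ are the flats of a matroid of finite rank on the set of extreme rays.*

(ii) *Every maximal face has exactly one normal ray. Every face of rank two is smooth and strictly convex.*

(iii) *Every face of rank two has nonzero intersection with every maximal face.*

*Proof* The hypotheses pass to faces. Let $p\notin F_q$ be extreme, and work inside $G=F_{p+q}$. By (4), the normals at $q$ form a single ray. Every proper face of $G$ containing $q$ is exposed by this ray, so $F_q$ is the only such face. Thus $F_q\vee F_p$ covers $F_q$.

Every face is generated by extreme rays, so this covering property makes the face lattice geometric [18, Chap. IV], which is (i). The same argument proves the first assertion of (ii). Applying that assertion inside a face of rank two proves the second.

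For (iii), let $K$ have rank $d$. Suppose that a face $\Lambda$ of rank two meets a maximal face $F$ only at $0$. Extend a matroid basis of $\Lambda$ to one of $K$ using rays of $F$. The added rays generate a face $H\subsetneq F$ of rank $d-2$ with $H\vee\Lambda=K$.

For each unit extreme vector $r$ of $\Lambda$, the face $H\vee F_r$ is maximal. Its unit normal $\ell_r$ is the only unit vector in $N_H$ that vanishes at $r$. By uniqueness and compactness, $r\mapsto\ell_r$ is continuous. It is injective because two distinct rays of $\Lambda$ together with $H$ generate $K$.

Relative interior points of $N_H$ expose $H$, so each $\ell_r$ lies on the relative boundary of $N_H$. We have therefore embedded a sphere of dimension $\dim\Lambda-2$ in a sphere of dimension $\dim N_H-2$. By (4), $\dim N_H\le\dim\Lambda$. The embedding is consequently onto, by invariance of domain, or by counting if the spheres have dimension zero.

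The unit normal of $F$ lies in the target sphere, so it equals some $\ell_r$. Then $r\in F$, a contradiction. ∎

We shall use the following consequence of (iii):

$$F\text{ maximal},\quad0\ne v\in K,\quad F_v\cap F=\{0\}\quad\Longrightarrow\quad v\text{ is extreme}.\tag{5}$$

**Proposition 3.3** *A facially exposed cone with property* (D) *belongs to $\mathcal S$.*

*Proof* Direct summands are faces, so we may assume that $K$ is indecomposable. Ranks one and two are covered by Proposition 3.2. We assume that the rank is at least three and show that $K$ is symmetric.

*Step 1: a decomposition of the space.* Fix a maximal face $F$ and an extreme vector $p\notin F$. Let $\ell$ be the normal of $F$ with $\ell(p)=1$, and let $z\in K^*$ expose the ray of $p$. Put

$$E=\operatorname{span}F,\qquad T=N_p^\perp,\qquad W=T\cap\ker\ell,$$

so that $T=\mathbb Rp\oplus W$.

We claim that $T\cap E=\{0\}$. Let $0\ne k\in E$; after a change of sign, $k\notin F$. The segment from a relative interior point of $F$ to $k$ leaves $F$ through a maximal face $H$ of $F$. A nonzero normal of the maximal face $H\vee F_p$ lies in $N_p$ and is positive on the relative interior of $F$. It is therefore negative at $k$, so $k\notin T$.

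For an extreme vector $r$ of $F$, put

$$\Lambda_r=F_{p+r},\qquad W_r=\operatorname{span}\Lambda_r\cap\ker\ell\cap\ker z.$$

Then $\operatorname{span}\Lambda_r=\mathbb Rp\oplus W_r\oplus\mathbb Rr$. Smoothness of $\Lambda_r$ at $p$ gives $W_r\subseteq W$. By Proposition 3.2(iii), every extreme ray of $K$ lies in some $\Lambda_r$. Hence

$$\mathbb R^n=\mathbb Rp\oplus W\oplus E,\qquad W=\sum_rW_r.$$

Since $z\ge0$ on $\Lambda_r$, the projection onto $E$ maps $\Lambda_r$ into $\mathbb R_+r$. Thus it maps $K$ into $F$.

*Step 2: the extreme rays form a graph.* For $w\in W$, let

$$C_w=\{k\in E:p+w+k\in K\}\subseteq F.$$

If $w\in W_r$, smoothness of $\Lambda_r$ at $r$ shows that $C_w$ contains all large multiples of $r$. By convexity, $C_w\ne\emptyset$ for every $w\in W$. By compactness, each element of $C_w$ dominates a minimal one.

If $k$ is minimal, then $v=p+w+k$ satisfies $F_v\cap F=\{0\}$ and is extreme by (5). So $v$ lies in some $\Lambda_r$, which gives $w\in W_r$ and $k\in\mathbb R_+r$.

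Suppose that $k'\ne k$ is also minimal, and put $v'=p+w+k'$. Then $k,k'$ generate distinct extreme rays. Since $v+k'=v'+k$, the rank-two face $F_{v+k'}$ contains both of them. It must equal $F_{k+k'}\subseteq F$, contradicting $v\notin F$.

Thus $C_w=Q(w)+F$ for a map $Q:W\to F$. This map is $F$-convex, hence continuous. Moreover,

$$W=\bigcup_rW_r,\qquad Q(W_r)\subseteq\mathbb R_+r,\qquad Q(w)=0\iff w=0.$$

The last assertion holds because $z$ exposes the ray of $p$. The cone $K$ is generated by $F$ and the vectors $p+w+Q(w)$.

*Step 3: at least two rays $r$ have $W_r\ne\{0\}$.* If there is none, then $K=\mathbb R_+p\oplus F$, which is excluded.

Suppose that there is exactly one, generated by $r$. Choose an extreme vector $v$ of $\Lambda_r$ outside the rays of $p$ and $r$. By Proposition 3.2(i), some maximal face $F'$ contains $v$ but not $p$. Then $F'\cap\Lambda_r=\mathbb R_+v$, so $r\notin F'$.

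For every other extreme ray $r'$ of $F$, the face $\Lambda_{r'}$ has just the two extreme rays $p$ and $r'$. It meets $F'$ nontrivially, so $r'\in F'$. Hence $K=\Lambda_r+(F\cap F')$. This sum is direct, since $\operatorname{span}\Lambda_r\cap E=\mathbb Rr$ and $r\notin\operatorname{span}F'$. This contradicts indecomposability.

Subspaces $W_r$ belonging to distinct rays meet only at $0$ by Step 2. In particular, $\dim W\ge2$.

*Step 4: $Q$ is quadratic.* Let $w\in W_r$, and let $y\in K^*$ expose the ray of $r$. The finite convex function $y\circ Q$ vanishes on $\mathbb Rw$, so it is constant on every parallel line. Hence, for all $w_0\in W$,

$$Q(w_0+w)+Q(w_0-w)-2Q(w_0)\in F\cap\ker y=\mathbb R_+r.$$

Let $\mathcal H$ be the space of homogeneous quadratic maps $H:W\to E$ with $H(W_r)\subseteq\mathbb Rr$ for all $r$. If $\widetilde Q$ is the convolution of $Q$ with a nonnegative compactly supported mollifier, then every map $w\mapsto D^2\widetilde Q(w_0)[w,w]$ belongs to $\mathcal H$. Its composition with $z$ is positive semidefinite.

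For each $w\ne0$, one of these forms is positive at $w$, because $z(Q(w)+Q(-w)-2Q(0))>0$. A finite sum therefore gives $H_0\in\mathcal H$ such that $h_0=z\circ H_0$ is positive definite.

For $H\in\mathcal H$ and $h=z\circ H$, we have the polynomial identity $h_0H=hH_0$. Since $\dim W\ge2$, the form $h_0$ is irreducible over $\mathbb R$. It cannot divide every component of $H_0$, for then all values of $H_0$ would be proportional, contrary to Step 3. So $h_0$ divides $h$, and $\mathcal H=\mathbb RH_0$.

Consequently $D^2\widetilde Q(w_0)=c(w_0)H_0$ for a smooth scalar function $c$. In coordinates where $h_0(w)=|w|^2$, the function $f=z\circ\widetilde Q$ satisfies $\partial_i\partial_jf=c\,\delta_{ij}$. Choosing $i\ne j$ gives $\partial_jc=\partial_i(\partial_i\partial_jf)=0$. Thus every $\widetilde Q$, and hence $Q$, is a polynomial map of degree at most two. Its constant and linear parts vanish, because $Q(0)=0$ and its values lie in a pointed cone.

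It follows that, for every real $t\ne0$, the map $A_t$ acting as $(t^2,t,1)$ on $\mathbb Rp\oplus W\oplus E$ is an automorphism of $K$. Indeed, it fixes $F$, has inverse $A_{1/t}$, and satisfies

$$A_t(p+w+Q(w))=t^2\big(p+w/t+Q(w/t)\big).$$

*Step 5: $K$ is symmetric.* Fix $u\in\operatorname{int}K$. Every extreme ray contains a nonzero $p$ with $u-p\in\partial K$. Choose a maximal face $F$ containing $u-p$, and apply Steps 1–4. The derivative of $A_tu$ at $t=1$ is $2p$. These vectors span $\mathbb R^n$, so every orbit of the automorphism group in $\operatorname{int}K$ is open. By connectedness, $K$ is homogeneous.

Let $\Psi(v)=\log\int_{K^*}\exp(-y(v))\,dy$. Its Hessian $g$ at $u$ is positive definite, and $\Psi(Av)=\Psi(v)-\log|\det A|$ for automorphisms $A$ [17, Sect. I.3]. Let $B$ be the derivative of $A_t$ at $t=1$. Differentiating this identity in $t$ and then in $v$ gives

$$2g(p,h)+D\Psi(u)[Bh]=0\qquad(h\in\mathbb R^n).$$

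For $h\in E$, we have $Bh=0$. For $h\in W$, we have $Bh=h$, and invariance under $A_{-1}$ gives $D\Psi(u)[h]=0$. Therefore $g(p,\cdot)$ is a positive multiple of $\ell$. This shows that $K$ is contained in its dual with respect to $g$.

Conversely, let $F$ be any maximal face. Take a maximal element $q$ of the compact set $F\cap(u-K)$, and put $p=u-q$. Then $F_p\cap F=\{0\}$, so $p$ is extreme by (5), and $g(p,\cdot)$ is a nonzero normal of $F$. The half-spaces defined by the normals of maximal faces intersect in $K$. Hence $K$ is self-dual. ∎

**Theorem 3.2** (Lower bound) *Let $K\subseteq\mathbb R^n$ be a proper cone.*

(i) *If $K$ is facially exposed and $K\notin\mathcal S$, then there is $c_K>0$ such that $\Gamma_K(\kappa)\ge c_K\kappa^{2/3}$ for all $\kappa\ge1$.*

(ii) *If $K$ is not facially exposed, then such a bound holds for $\Gamma_K$ or for $\Gamma_{K^*}$.*

*In both cases, programs with two uncertain constraints suffice.*

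*Proof* In case (i), $K$ fails (D) by Proposition 3.3. In case (ii), $K$ or $K^*$ fails (4) by Proposition 3.1. Apply Theorem 3.1, whose proof uses two radii, together with Lemmas 2.1 and 2.2. ∎

Spectrahedral cones are facially exposed [19], which gives the following consequence.

**Corollary 3.1** *Let $K$ be an indecomposable proper spectrahedral cone with a proper face of dimension at least two. Then either $K$ is symmetric or $\Gamma_K(\kappa)\ge c_K\kappa^{2/3}$ for some $c_K>0$.*

## 4 Sharpness for special classes of cones

In this section, $\lesssim$ and $\asymp$ hide positive constants that depend only on the cone and its coordinates.

### 4.1 The Vinberg cone

The Vinberg cone [20] consists of the pairs $(U^1,U^2)$ of positive semidefinite $2\times2$ matrices with $U^1_{11}=U^2_{11}$. It is a five-dimensional spectrahedral cone. Congruences by pairs of invertible lower triangular matrices with the same upper left entry act transitively on its interior.

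**Theorem 4.1** *The Vinberg cone satisfies $\Gamma_K(\kappa)\asymp\kappa^{2/3}$.*

*Proof* Let both blocks of $p$ be the all-ones matrix, and let both blocks of $q$ be $\operatorname{diag}(1,0)$. Then $p$ is extreme and $p+q$ is interior. The independent functionals $U^1_{22}$ and $U^2_{22}$ lie in $N_q$. Theorem 3.1 gives the lower bound.

For the upper bound, Lemma 2.2(i) and homogeneity let us assume that both blocks of $e$ are identity matrices. All blocks of the radii then have condition number at most $\kappa$. For a positive definite $2\times2$ matrix $U$, put

$$J(U)=\{Z:-U\preceq Z\preceq U,\ Z_{11}=0\}.$$

We claim that, for matrices $U_i$ with condition numbers at most $\kappa$,

$$J\Big(\sum_iU_i\Big)\subseteq C\kappa^{2/3}\sum_iJ(U_i),\tag{6}$$

where $C$ is absolute.

It suffices to compare support functions at the functionals $Z\mapsto\xi^TZ\xi$ with $|\xi|=1$ and $\xi_2\ne0$. Their multiples are dense among the functionals on $\{Z_{11}=0\}$.

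Write $U=LL^T$ with $L$ lower triangular, and put $\zeta=L^T\xi$. Then $J(U)=L\,J(\mathrm{Id})L^T$, and $\zeta^TZ\zeta=\zeta_2(2Z_{12}\zeta_1+Z_{22}\zeta_2)$ when $Z_{11}=0$. Hence

$$\max_{Z\in J(U)}\xi^TZ\xi\asymp|\zeta_2|\,|\zeta|=|\xi_2|\,\chi(U),\qquad\chi(U):=\Big(\frac{\det U\cdot\xi^TU\xi}{U_{11}}\Big)^{1/2}.$$

Let $\tau_i=\operatorname{tr}U_i$, normalized by $\sum\tau_i=1$. Put $A_i=(U_i)_{11}$, $B_i=\xi^TU_i\xi$, $A=\sum A_i$, $B=\sum B_i$ and $U=\sum U_i$. Comparing eigenvalues gives

$$\det U\le B,\qquad\det U_i\ge\frac{\tau_i^2}{4\kappa},\qquad\frac{\tau_i}{2\kappa}\le B_i\le\tau_i.$$

Hölder's inequality gives $\sum s_i^{3/2}A_i^{-1/2}\ge(\sum s_i)^{3/2}A^{-1/2}$ for $s_i\ge0$. Using it with $s_i=B_i$ and with $s_i=\tau_i$, we see that $M=\sum\tau_i(B_i/A_i)^{1/2}$ satisfies

$$M\ge B^{3/2}A^{-1/2},\qquad M\ge(2\kappa)^{-1/2}A^{-1/2}.$$

The geometric mean with weights $2/3$ and $1/3$ yields $M\ge(2\kappa)^{-1/6}BA^{-1/2}$. Therefore

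$$\chi(U)\le BA^{-1/2}\le(2\kappa)^{1/6}M\le2^{7/6}\kappa^{2/3}\sum_i\chi(U_i),$$

which proves (6).

Finally, let $u=\sum u_i$ and $v\in I(u)$. Write $v=\theta u+v'$, where $|\theta|\le1$, $v'\in2I(u)$, and the common entry of $v'$ is zero. Decompose both blocks of $v'$ by (6). The pieces pair up into elements of the five-dimensional space, because all their upper left entries vanish. Thus

$$I(u)\subseteq(1+2C\kappa^{2/3})\sum_iI(u_i),$$

and Lemma 2.1 gives the upper bound. ∎

### 4.2 Symmetric cones

The next estimate is a Jordan-algebraic form of the classical inequalities of Kantorovich and Wielandt.

**Proposition 4.1** *If $K$ is symmetric, then $\Gamma_K(\kappa)\le(\kappa+1)/(2\sqrt\kappa)$.*

*Proof* Let $\kappa>1$. We may assume that $e$ is the unit of a Euclidean Jordan algebra whose cone of squares is $K$, and use its trace inner product.

Write $x=x_+-x_-$ spectrally, and take the Peirce decomposition $V_1\oplus V_{1/2}\oplus V_0$ of the support idempotent of $x_+$. The maps acting on these summands as $(t,1,t^{-1})$, $t>0$, and as $R=(1,-1,1)$ are automorphisms of $K$ [17, Chaps. III–IV].

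Let $e\le u\le\kappa e$, with components $u^{(1)},u^{(1/2)},u^{(0)}$. Put $\theta=(\kappa-1)/(\kappa+1)$ and $\gamma=\sqrt{1-\theta^2}$. Since $Ru\le\kappa e\le\kappa u$,

$$\theta u^{(1)}+u^{(1/2)}+\theta u^{(0)}=\frac{\kappa u-Ru}{\kappa+1}\in K.$$

The automorphisms with $t=(1\pm\gamma)/\theta$ now show that $\gamma(u^{(1)}-u^{(0)})\in I(u)$. Hence $y=x_++x_-$ satisfies $\gamma y(u)\le\phi_x(u)$. Apply this to each $u_i/\sigma_i$, multiply by $\sigma_i$, sum, and use (1). ∎

**Remark 4.1** Symmetric cones satisfy (4), by Proposition 4.1 and Theorem 3.1. Smooth strictly convex cones satisfy it by definition, and (4) passes to direct sums. The Vinberg cone violates (4), so it lies outside $\mathcal S$. Theorem 4.1 therefore shows that the exponent in Theorem 3.2(i) cannot be increased.

### 4.3 Smooth strictly convex cones

Let $K$ be smooth and strictly convex, with $n\ge3$. Write $K=\mathbb R_+(\{1\}\times D)$ with $0\in\operatorname{int}D$. Put $o=(1,0)$ and $\Sigma=\{1\}\times\partial D$. For a nonzero boundary point $z$, let $\ell_z\in N_z$ be normalized by $\ell_z(o)=1$.

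We call $K$ *pinched* if

$$|\ell_z-\ell_p|\lesssim|z-p|\quad\text{and}\quad|z-p|^2\lesssim\ell_z(p)\qquad(z,p\in\Sigma).\tag{7}$$

These conditions say that $\partial D$ is $C^{1,1}$ and $D$ is strongly convex. They hold for every $C^2$ boundary with positive curvature. Note that

$$\ell_z(p)\le\ell_z(p)+\ell_p(z)=(\ell_z-\ell_p)(p-z).\tag{8}$$

So (7) implies $\ell_z(p)\asymp|z-p|^2$.

**Proposition 4.2** *Such a cone satisfies $\Gamma_K(\kappa)=O(\sqrt\kappa)$ if and only if it is pinched.*

*Proof* *Sufficiency.* Let $p\ne q$ be in $\Sigma$, let $a,b>0$, and let $v\in I(ap+bq)$ satisfy $\ell_p(v)=\ell_q(v)=0$. We first show that

$$|\ell_z(v)|\lesssim\big(ab\,\ell_z(p)\ell_z(q)\big)^{1/2}\qquad(z\in\Sigma).\tag{9}$$

By symmetry and scaling, assume $a=1\ge b$, and put $d=|p-q|$. For $k\in K$ with first coordinate $k_0$, we have $|k-k_0p|^2\lesssim k_0\ell_p(k)$. This follows from (7) on extreme rays and extends to their sums by Cauchy–Schwarz.

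Applying it to $k=p+bq\pm v$ gives $v=v_0p+w$ with $|w|\lesssim\sqrt b\,d$ and $\ell_p(w)=0$. The identity $0=v_0\ell_q(p)+(\ell_q-\ell_p)(w)$ then gives $|v_0|\lesssim\sqrt b$. Consequently,

$$|\ell_z(v)|\lesssim\sqrt b\,|z-p|\,(|z-p|+d).$$

Also $v=v_0q+w'$ with $|w'|\lesssim\sqrt b\,d$ and $\ell_q(w')=0$, so the same estimate holds with $q$ in place of $p$. Using whichever point is nearer to $z$ gives $|\ell_z(v)|\lesssim\sqrt b\,|z-p|\,|z-q|$, which proves (9).

Now let $e=p+q$ be interior, with $p,q\in\partial K$ no longer normalized. Every $v\in I(e)\cap\ker\ell_p$ has the form $\theta p+v'$, where $|\theta|\le1$, $v'\in2I(e)$ and $\ell_p(v')=\ell_q(v')=0$. By (9) and the arithmetic–geometric mean inequality, a fixed positive multiple of $\sqrt t\,v'$ lies in $I(tp+q)$. The Hahn–Banach theorem therefore gives, for $t\ge1$,

$$\min_{\lambda\in\mathbb R}\phi_{x-\lambda\ell_p}(e)=\max_{v\in I(e)\cap\ker\ell_p}x(v)\lesssim t^{-1/2}\phi_x(tp+q).\tag{10}$$

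Fix $x$ and an interior $e$. Choose $k\in K^*$ minimizing $k(e)$ subject to $k+x\in K^*$ or $k-x\in K^*$. After a change of sign, assume $k+x\in K^*$. Then $y=x+2k$ satisfies $y\pm x\in K^*$.

If $y'\pm(x-\lambda\ell_p)\in K^*$, then $y'$ is a competitor for $k$. By the equality case of (1), $k(e)$ is at most the left side of (10) for every decomposition $e=p+q$ as above. In particular, $k(e)\le\phi_x(e)$.

Let $e\le u\le\kappa e$. Write $u=e+\sum_{j=1}^nt_jp_j$, with $t_j\ge0$ and extreme vectors $p_j$ scaled so that $e-p_j\in\partial K$. Then $t_j\le\kappa-1$ and $k(p_j)\le k(e)$. Inequality (10) with $t=1+t_j$ gives $t_jk(e)\lesssim\sqrt\kappa\,\phi_x(u)$. Hence

$$y(u)\le\phi_x(u)+2k(e)\Big(1+\sum_jt_j\Big)\lesssim\sqrt\kappa\,\phi_x(u).$$

Summing over the radii as in Proposition 4.1 proves sufficiency.

*Necessity.* Assume $\Gamma_K(\kappa)\le C\sqrt\kappa$. For $p,q\in K$, put $\psi(s)=s^{-1/2}\phi_x(p+sq)$. Applying (3) to $p$ and $s_0q$ gives

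$$\psi(s_0)\le C\big[(s/t)^{1/4}\psi(ss_0)+(t/s)^{1/4}\psi(s_0/t)\big]\qquad(s_0>0,\ 0<s,t\le1).\tag{11}$$

Call $p\in\Sigma$ *round* if there is $C_p$ with $\phi_x(p+to)\le C_p\sqrt t\,|x|$ for all $x\perp p$ and $0<t\le1$. Round points are dense by Lemma 3.1. Fix two distinct ones, and for each $p\in\Sigma$ let $q$ be the farther of the two. Then $p+q$ stays in a compact subset of $\operatorname{int}K$, and $\ell_p(q)\asymp\ell_q(p)\asymp1$.

For unit vectors $x\perp p,q$, we thus have $\psi(1)\gtrsim1$. Since $q$ is round, $\psi\le B$ on $[1,\infty)$, with $B$ independent of $p$ and $x$.

If $s\le1$ and $\psi(s)\le1$, take $s_0=1$ and $t=s\psi(s)^2$ in (11). This gives $1\lesssim\sqrt{\psi(s)}$. Therefore

$$\phi_x(p+sq)\gtrsim\sqrt s\,|x|\qquad(x\perp p,q,\ 0<s\le1).\tag{12}$$

If $p$ is round, then $M=\sup\psi$ is finite. In (11), take $s,t$ sufficiently small with $t/s=(M/B)^2$. We obtain $M\le2C\sqrt{MB}$, so $M\le4C^2B$.

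Every $x\perp p$ has the form $x'+\lambda\ell_p$, with $x'\perp p,q$ and $|x'|+|\lambda|\lesssim|x|$. Also, $p+so$ is dominated by a fixed multiple of $p+sq$ for $s\le1$. Hence

$$\phi_x(p+so)\lesssim\sqrt s\,|x|\qquad(x\perp p,\ 0<s\le1).\tag{13}$$

The constant is uniform over round points, so continuity extends (13) to all $p\in\Sigma$.

Let $z\ne p$ be in $\Sigma$, and write $(z+p)/2=(1-s)r+so$ with $r\in\Sigma$ and $0<s\le1$. Then $\ell_z(p)\ge2s$ and $(z-p)/2\in I(r+so)$. Since $z-p$ has first coordinate zero, some $x\perp r$ has $|x|\lesssim1$ and $x(z-p)=|z-p|$. Thus (13) gives $|z-p|^2\lesssim s\le\ell_z(p)$, the second condition in (7).

For the first condition, put $s=\ell_z(p)$. By (8), it suffices to show $|\ell_z-\ell_p|\lesssim\sqrt s$, and we may assume $s\le1$. Write

$$\ell_z=x+\lambda\ell_p+\mu\ell_q,\qquad x\perp p,q.$$

Then $0\le\lambda\lesssim1$ and $0\le\mu\lesssim s$. By (12) and (1),

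$$\sqrt s\,|x|\lesssim\phi_x(p+sq)\le(\ell_z+\lambda\ell_p+\mu\ell_q)(p+sq)\lesssim s.$$

So $|x|\lesssim\sqrt s$. Evaluation at $o$ gives $|1-\lambda|\lesssim\sqrt s$, and the required estimate follows. ∎

**Theorem 4.2** (Square-root growth) *For a facially exposed proper cone $K\subseteq\mathbb R^n$, the following are equivalent.*

(i) *$\Gamma_K(\kappa)=O(\sqrt\kappa)$.*

(ii) *$K$ is a direct sum of symmetric cones and pinched cones.*

*Proof* If (i) holds, then $K\in\mathcal S$ by Theorem 3.2. Each summand inherits (i) by Lemma 2.2. Cones of dimension at most two are symmetric, so every non-symmetric summand is pinched by Proposition 4.2. The converse follows from Propositions 4.1 and 4.2 and Lemma 2.2. ∎

## 5 Conclusions

The endpoint dual of [5] extends to symmetric and pinched orders at the cost of enlarging the uncertainty by $O(\sqrt\kappa)$. Among facially exposed cones, only direct sums of these achieve that rate. Outside $\mathcal S$, the cost for such cones is at least a multiple of $\kappa^{2/3}$, and the Vinberg cone attains this order for any number of constraints.

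Several questions are not settled here. For a cone that is not facially exposed, we prove the lower bound only for one of $K$ and $K^*$, and we do not know whether it always holds for $K$ itself. Our constant $c_K$ depends on the cone. Finally, for smooth strictly convex cones that are not pinched, we show that $\Gamma_K(\kappa)/\sqrt\kappa$ is unbounded but do not determine its growth.

## References

1. Schaible, S.: Fractional programming. I, duality. Manag. Sci. **22**, 858–867 (1976)
2. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: *Robust Optimization*. Princeton University Press, Princeton (2009)
3. Beck, A., Ben-Tal, A.: Duality in robust optimization: primal worst equals dual best. Oper. Res. Lett. **37**, 1–6 (2009)
4. Jeyakumar, V., Li, G.Y.: Robust duality for fractional programming problems with constraint-wise data uncertainty. J. Optim. Theory Appl. **151**, 292–303 (2011)
5. Sun, X.-K., Chai, Y.: On robust duality for fractional programming with uncertainty data. Positivity **18**, 9–28 (2014)
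6. Gorissen, B.L.: Robust fractional programming. J. Optim. Theory Appl. **166**, 508–528 (2015)
7. Zhen, J., Kuhn, D., Wiesemann, W.: A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle. arXiv:2105.00760
8. Aliprantis, C.D., Tourky, R.: *Cones and Duality*. American Mathematical Society, Providence (2007)
9. Ben-Tal, A., Nemirovski, A.: On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. SIAM J. Optim. **12**, 811–833 (2002)
10. Plávala, M.: All measurements in a probabilistic theory are compatible if and only if the state space is a simplex. Phys. Rev. A **94**, 042108 (2016)
11. Aubrun, G., Lami, L., Palazuelos, C., Plávala, M.: Entangleability of cones. Geom. Funct. Anal. **31**, 181–205 (2021)
12. Bluhm, A., Jenčová, A., Nechita, I.: Incompatibility in general probabilistic theories, generalized spectrahedra, and tensor norms. arXiv:2011.06497
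13. Jenčová, A.: Assemblages and steering in general probabilistic theories. arXiv:2202.09109
14. Labardini-Fragoso, D., Neumann-Coto, M., Takane, M.: Cones and convex bodies with modular face lattices. arXiv:0903.0643
15. Asplund, E.: A $k$-extreme point is the limit of $k$-exposed points. Israel J. Math. **1**, 161–162 (1963)
16. Rockafellar, R.T.: *Convex Analysis*. Princeton University Press, Princeton (1970)
17. Faraut, J., Korányi, A.: *Analysis on Symmetric Cones*. Clarendon Press, Oxford (1994)
18. Birkhoff, G.: *Lattice Theory*, 3rd edn. American Mathematical Society, Providence (1967)
19. Ramana, M., Goldman, A.J.: Some geometric results in semidefinite programming. J. Glob. Optim. **7**, 33–50 (1995)
20. Vinberg, E.B.: The theory of convex homogeneous cones. Trans. Moscow Math. Soc. **12**, 340–403 (1963)
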